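\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Critical Dropout Exponent for Almost Sure Consensus of Single-Input Agents on Large Random Regular Graphs Under Predictor-like Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sample paths of the predictor-like protocol of Xu, Zhang and Xie when $N$ agents lose packets independently at rate $p$. Each agent has a single input with delay $d$ and a state matrix $A$ with no stable eigenvalue and spectral radius $\rho>1$. The gain achieves consensus in the absence of losses. On locally tree-like, asymptotically Ramanujan graphs of degree $g+1$, which include random regular graphs, the critical rate for almost sure consensus is shown to be $\rho^{-(q+o(1))d}$ as first $N$ and then $d$ tend to infinity. The exponent $q$ lies strictly between $1$ and $2$, and its infimum over the gains solves $|\det A|(g^{1/q}+g^{1-1/q})=g+1$. For moments of order $r\le2$ the exponent is $\max\{r,q\}$. Identical dropouts are tolerated up to $\rho^{-(1+o(1))d}$, so independence of the channels costs an exponential factor. An exponentially small rate also causes divergence on every sufficiently large unweighted graph of bounded degree. The divergence results assume that $p<1/2$ and that $Np$ is not within $e^{-N}$ of an integer.
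\end{abstract}

\section{Introduction}

Agents that use only their neighbors' information must reach agreement in many coordination tasks \cite{olfati}. The consensusability problem asks when a protocol of a given form can achieve this. For linear agents and ideal channels it was treated in continuous time in \cite{ma} and in discrete time in \cite{you}. For single-input agents on an undirected graph, the answer in \cite{you} compares the product of the unstable eigenvalues with the Laplacian eigenratio.

Input delay and packet dropout make the problem much harder when they occur together. For one plant, \cite{zhang} showed that the optimal quadratic controller feeds back the conditional mean of the future state. Xu, Zhang and Xie \cite{xzx} built a consensus protocol on this predictor. It tolerates any delay when no packet is lost. When all agents lose packets at the same instants, they obtained mean-square conditions. For scalar agents with pole $a>1$ their condition is exact, and it limits the dropout rate to the order $a^{-2d}$. They left non-identical dropouts open. Sufficient mean-square conditions for non-identical input channels were later given in \cite{nonid}. Mean-square results for unreliable links between agents can be found in \cite{xxx,xmx,zheng}.

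A second moment can be dominated by events that are almost never seen, so these results do not tell us when a running network fails. Almost sure and mean-square consensus are known to differ for integrators with multiplicative noise \cite{liwu}, and separate conditions for almost sure consensus and divergence of sampled integrators appear in \cite{wu}. We know of no matching almost sure conditions for unstable agents with delay and independent dropouts.

In this paper we find such conditions, at the exponential scale, for the protocol of \cite{xzx}. The agents have one input, no stable mode and spectral radius $\rho>1$, and the gain achieves consensus without losses. Write the dropout rate as $p=\rho^{-\alpha d}$ with $d$ large.
\begin{enumerate}
\item On graphs of bounded degree whose nonzero spectrum lies in an interval stabilized by the gain, some $\alpha<2$ suffices for almost sure consensus, whatever the network size (Theorem \ref{th:suff}).
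\item On all sufficiently large unweighted graphs of bounded degree, some $\alpha>0$ gives almost sure divergence (Theorem \ref{th:nec}). Thus the exponential sensitivity to delay is not an artifact of the mean square.
\item On large random regular graphs, and more generally under Assumption \ref{as:graph}, the transition occurs at one exponent $q_K\in(1,2)$, determined by the gain $K$ (Theorem \ref{th:main}). Its infimum over the gains has a closed form (Theorem \ref{th:gain}).
\item On the same graphs the exponent for moments of order $r\le 2$ is $\max\{r,q_K\}$. For $1<\alpha<q_K$, identical dropouts give almost sure consensus while independent ones give divergence (Corollaries \ref{co:mom} and \ref{co:id}).
\end{enumerate}
In the divergence statements $p<1/2$, the number of agents $N$ is large in terms of $d$ and $p$, and $Np$ is not within $e^{-N}$ of an integer.

The mechanism is a chain reaction. One lost input of unit size later provokes corrections of size about $\rho^dg^{-m/q_K}$ at the roughly $g^m$ agents at distance $m$. These corrections can be lost in turn. The chain grows if some $m$ makes both this size and $pg^m$ large, that is, if $p\gg\rho^{-q_Kd}$.

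Several ideas have precedents outside control. Fractional moments and the freezing of a moment exponent come from random cascades and polymers on trees \cite{kahane,derrida}. The ellipses used below are the $\ell^q$ spectra of the regular tree \cite{figa}, and its $\ell^1$ spectrum plays a related role in Anderson delocalization \cite{aizenman}. The passage from survival on a tree to persistence on a random regular graph is familiar from the contact process \cite{lalley,mourrat}. Here the contributions have signs and may cancel, and the growth must be proved for all time on a finite graph.

Section II collects facts about graphs and Section III states the problem. Section IV studies the response to a lost packet. Section V contains the main results and Section VI concludes. Two longer proofs are placed in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell^q$ norm, $e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. For a matrix $F$, $F'$ is the transpose, $\rho(F)$ is the spectral radius and $|F|$ is the matrix of absolute values of the entries. $F$ is Schur if $\rho(F)<1$. The positive constants $c$ and $C$ may change from line to line.

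\section{Algebraic Graph Theory}

The agents are the $N\ge 2$ vertices of a connected undirected graph with weights $a_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$. Throughout, each vertex has at most $g+1$ neighbors, where $g\ge2$ is fixed. A ball of radius $m$ therefore has at most $3g^m$ vertices. For a polynomial $f$, the entry $f(L)_{ij}$ vanishes if $\dist(i,j)>\deg f$.

The graph is unweighted if $a_{ij}\in\{0,1\}$. In that case $\lambda_N\le2g+2$. Moreover, if $\dist(i,j)=m$, then $|(L^m)_{ij}|\ge1$, since this number counts the shortest paths.

\begin{lemma}\label{le:gap}
Let the graph be unweighted with $\lambda_2\ge\lambda_*>0$, and put $\eta=\lambda_*/(2g+2)$.
\begin{enumerate}
\item If $m\ge1$ and $3g^m|S|\le N/2$, at least $\eta(1+\eta)^{m-1}|S|$ vertices are at distance exactly $m$ from the set $S$.
\item If $f\in\mathbb R^N$ has average $\bar f$, then $\|f-\bar f\mathbf 1\|_\infty\le C(\log N)\|Lf\|_\infty$, where $C$ depends only on $\eta$.
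\end{enumerate}
\end{lemma}
\emph{Proof.} At least $\lambda_2|U|(1-|U|/N)$ edges leave a set $U$. If $|U|\le N/2$, it therefore has at least $\eta|U|$ outside neighbors. Iteration gives 1).

The matrix $P=I-L/(2g+2)$ is symmetric and stochastic, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\eta]$. Hence $\|P^lLf\|_\infty\le\min\{1,\sqrt N(1-\eta)^l\}\|Lf\|_\infty$. Summing this bound in $f-\bar f\mathbf 1=(2g+2)^{-1}\sum_{l\ge0}P^lLf$ gives 2). \done

The sharp results concern the following graphs.

\begin{assumption}\label{as:graph}
The graph belongs to a sequence of connected unweighted $(g+1)$-regular graphs with $N\to\infty$ such that
\begin{enumerate}
\item $\max_{i\ge2}|\lambda_i-(g+1)|\le2\sqrt g+o(1)$;
\item the subgraph induced by any ball of radius $R_N$ has at most one cycle, where $R_N/\log\log N\to\infty$.
\end{enumerate}
\end{assumption}

With probability tending to one, a uniformly random $(g+1)$-regular graph satisfies 1) \cite{friedman}, and satisfies 2) with $R_N=\lfloor\frac15\log_gN\rfloor$ \cite[Lemma 2.1]{lubetzky}. The non-bipartite Ramanujan graphs of \cite{lps} are explicit examples.

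For $s\ge1/2$, a real $\lambda_0$ and $\ell>0$, define the filled ellipses
\[
\El_s(\lambda_0,\ell)=\{\lambda_0-\ell(z+z^{-1}):z\in\mathbb C,\ 1\le|z|\le g^{s-1/2}\},\qquad \El_s=\El_s(g+1,\sqrt g).
\]
They increase with $s$, and $\El_{1/2}(\lambda_0,\ell)=[\lambda_0-2\ell,\lambda_0+2\ell]$. The major axis of $\El_s$ has end points $g+1\pm(g^s+g^{1-s})$. In particular $0\in\El_1$.

Let $T_m$ be the Chebyshev polynomials, so that $|T_m|\le1$ on $[-1,1]$. For any polynomial $f$, Cauchy's estimate on the circle $|z|=g^{s-1/2}$ gives
\begin{equation}\label{eq:cheb}
f(\lambda)=\sum_{m=0}^{\deg f}f_mT_m\Big(\frac{\lambda_0-\lambda}{2\ell}\Big),\qquad |f_m|\le2g^{-(s-1/2)m}\max_{\El_s(\lambda_0,\ell)}|f|.
\end{equation}

\section{Problem Formulation}

Agent $i$ has state $x_i\in\mathbb R^n$, scalar input $u_i$ and dynamics
\begin{equation}\label{eq:agent}
x_i(k+1)=Ax_i(k)+\gamma_i(k)Bu_i(k-d),\qquad i=1,\ldots,N.
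\end{equation}
The variable $\gamma_i(k)$ equals $0$ with probability $p\in(0,1/2]$ and $1$ with probability $\mu=1-p$. These variables are independent over $i$ and $k$, except where we explicitly consider \emph{identical dropouts}, meaning $\gamma_1(k)=\cdots=\gamma_N(k)$. The initial values $x_i(0),u_i(-d),\ldots,u_i(-1)$ are deterministic. Let $\F_k$ be generated by the $\gamma_i(l)$ with $l<k$.

\begin{assumption}\label{as:agent}
The pair $(A,B)$ is controllable with a single input. No eigenvalue of $A$ lies in the open unit disk, and $\rho:=\rho(A)>1$.
\end{assumption}

Controllability gives $\|A^d\|\le C\|A^dB\|$, so that
\begin{equation}\label{eq:AdB}
\|A^dB\|=\rho^de^{o(d)}.
\end{equation}
If $A-\lambda BK$ is Schur for some $\lambda$, then $(A,K)$ is observable, because an unobservable eigenvalue of $A$ is also an eigenvalue of $A-\lambda BK$.

The protocol of \cite{xzx} uses the predictor $\xi_i(k)=E[x_i(k+d)|\F_k]$. For $k\ge0$,
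\begin{equation}\label{eq:prot}
\xi_i(k)=A^dx_i(k)+\mu\sum_{l=1}^dA^{l-1}Bu_i(k-l),\qquad
u_i(k)=\frac1\mu K\sum_ja_{ij}[\xi_j(k)-\xi_i(k)].
\end{equation}
We write the gain as $K/\mu$ so that the mean dynamics of $\xi$ do not depend on $p$.

\begin{definition}
Let $\Delta(k)=\max_{i,j}\|x_i(k)-x_j(k)\|$. The system (\ref{eq:agent}), (\ref{eq:prot}) \emph{reaches almost sure consensus} if $\Delta(k)\to0$ almost surely for all initial values. It \emph{diverges} if $\limsup_kk^{-1}\log\Delta(k)>0$ almost surely for all initial values for which $u(0)\ne0$.
\end{definition}

Put $v_i=\mu u_i$, $w_i=(\gamma_i-\mu)/\mu$ and $W(k)=\operatorname{diag}\{w_i(k)\}$. The variable $w_i(k)$ takes the values $-1$ and $p/\mu$. It has mean zero and satisfies $E|w_i(k)|^q\le2p$ for $q\ge1$. Substitution yields
\begin{equation}\label{eq:xi}
\xi_i(k+1)=A\xi_i(k)+Bv_i(k)+w_i(k)A^dBv_i(k-d),\qquad v(k)=-(L\otimes K)\xi(k),
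\end{equation}
where $v$ and $\xi$ are the stacked vectors. Define the \emph{dropout response} by
\[
h_t(\lambda)=\lambda K(A-\lambda BK)^tA^dB,\qquad H_t=h_t(L).
\]
With $v^0(k)=-(L\otimes K)(I\otimes A-L\otimes BK)^k\xi(0)$, equation (\ref{eq:xi}) gives
\begin{equation}\label{eq:v}
v(k)=v^0(k)-\sum_{l=0}^{k-1}H_{k-1-l}W(l)v(l-d),\qquad k\ge0.
\end{equation}
Thus $v(k)$ is $\F_k$-measurable. Since $\deg h_t\le t+1$, induction shows that $v_i(k)$ depends on $\gamma_j(l)$ only if $\dist(i,j)\le k-l$.

Large inputs force large disagreement:
\begin{equation}\label{eq:obs}
P\Big(\Delta(k+d+1)+\|A\|\Delta(k+d)\ge\tfrac12\|B\|\,\|v(k)\|_\infty\ \Big|\ \F_{k+d}\Big)\ge p .
\end{equation}
To see this, let $j$ maximize $|v_j(k)|$ and let $i\ne j$. By (\ref{eq:agent}), the sum in (\ref{eq:obs}) is at least $\|B\|\,|\gamma_j(k+d)u_j(k)-\gamma_i(k+d)u_i(k)|$. Given $\gamma_i(k+d)$, one of the two values of $\gamma_j(k+d)$ makes the last factor at least $|u_j(k)|/2$.

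The almost sure divergence results use the condition
\begin{equation}\label{eq:res}
\min_{l\in\mathbb Z}|Np-l|\ge e^{-N}.
\end{equation}

\begin{remark}
In the very unlikely event that exactly $Np$ packets are delivered at time $k$, the matrix $LW(k)$ is singular on $\mathbf 1^\perp$. Condition (\ref{eq:res}) keeps the system away from this case, and we do not know whether it can be removed. For almost every $p$ it holds for all large $N$. For rational $p$ it holds for all large $N$ with $Np\notin\mathbb Z$.
\end{remark}

\section{Preliminaries on the Dropout Response}

Assumption \ref{as:agent} is in force in this section. We first bound $H_t$ from above and from below. Recall that if all matrices $F$ in a compact set satisfy $\rho(F)<\beta$, then $\|F^t\|\le C\beta^t$ uniformly on that set.

\begin{lemma}\label{le:lq}
Let $1\le q\le2$, and let $A-\lambda BK$ be Schur for all $\lambda\in\El_{1/q}(\lambda_0,\ell)$. There are $C$ and $\beta<1$, independent of $d$ and of the graph, such that $\|H_te_j\|_q\le C\beta^t\|A^dB\|$ for all $t$ and $j$ whenever $\lambda_2,\ldots,\lambda_N\in[\lambda_0-2\ell,\lambda_0+2\ell]$.
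\end{lemma}
\emph{Proof.} Apply (\ref{eq:cheb}) with $s=1/q$ to $f=h_t/\lambda$. For some $\beta_0<1$,
\[
|f_m|\le C\beta_0^t\|A^dB\|g^{-(1/q-1/2)m}.
\]
The vector $LT_m((\lambda_0I-L)/2\ell)e_j$ has Euclidean norm at most $\lambda_0+2\ell$, because the factor $L$ removes the zero eigenvalue. It has at most $3g^{m+1}$ nonzero entries. By H\"older's inequality its $\ell^q$ norm is at most $Cg^{(1/q-1/2)m}$. Sum over $m\le t$ and take $\beta\in(\beta_0,1)$. \done

\begin{lemma}\label{le:cone}
Let $(A,K)$ be observable. There is $C_1=C_1(A,B,K,g)>1$ with the following property. For all $d$ and all $m\ge1$ there is $t<nm$ such that, on every unweighted graph,
\[
|H_t|_{ij}\ge C_1^{-m}\|A^dB\|\qquad\text{whenever }\dist(i,j)=m.
\]
\end{lemma}
\emph{Proof.} Put $\kappa_l=KA^{l+d}B$, and define polynomials $\phi_t$ by
\[
\sum_{t\ge0}\phi_t(\lambda)z^{-t}=[1+\lambda K(zI-A)^{-1}B]^{-1}.
\]
Multiplying this series by $K(zI-A)^{-1}$ gives $K(zI-A+\lambda BK)^{-1}$. Hence
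\begin{equation}\label{eq:phi}
H_t=\sum_{l=0}^t\kappa_lL\phi_{t-l}(L).
\end{equation}
Let $\iota\le n$ be the first index with $b_0:=KA^{\iota-1}B\ne0$. Then $\deg\phi_t\le t/\iota$, and $\phi_{\iota(m-1)}$ has leading term $(-b_0\lambda)^{m-1}$. Also $|\phi_t|\le C^{t+1}$ on $[0,2g+2]$.

Let $\Theta>1$, let $l_*$ maximize $|\kappa_l|\Theta^{-l}$ over $0\le l<n$, and put $t=l_*+\iota(m-1)<nm$. Consider the $(i,j)$ entry of (\ref{eq:phi}). The terms with $l>l_*$ have degree less than $m$ and contribute nothing. The term with $l=l_*$ has modulus at least $|\kappa_{l_*}||b_0|^{m-1}$. The terms with $l<l_*$ add up to at most $|\kappa_{l_*}|\Theta^{-1}C^m$. Taking $\Theta=C_2^m$ with $C_2$ large gives $|H_t|_{ij}\ge\frac12|\kappa_{l_*}||b_0|^{m-1}$. Finally, observability gives
\[
|\kappa_{l_*}|\ge\Theta^{-n}\max_{l<n}|\kappa_l|\ge c\,\Theta^{-n}\|A^dB\|,
\]
and the lemma follows. \done

The sharp results need the response at later times, when repeated dropouts interfere with it. This interference is measured by
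\[
Q_t=\sum_{\nu\ge2}(2p)^{\nu-1}\sum_{t_1+\cdots+t_\nu=t-(\nu-1)(d+1)}|H_{t_\nu}|\cdots|H_{t_1}|,
\]
where $t_1,\ldots,t_\nu\ge0$. Note that $Q_t=0$ for $t\le d$. For $s\ge1/2$ define
\[
\psi(s)=\log\max_{\lambda\in\El_s}\rho(A-\lambda BK).
\]
The next lemma is proved in Appendix A.

\begin{lemma}\label{le:tree}
Let $(A,K)$ be observable. Then $\psi$ is finite, continuous and convex. Suppose further that $1<\alpha<2$ and $\psi(1/2)\le0<\psi(1/\alpha)$. For all large $d$ and all $p\in[\rho^{-\alpha d},1/2]$ there are integers $t$ and $1\le m\le t+1$ such that, on the infinite $(g+1)$-regular tree,
\begin{equation}\label{eq:tree}
pg^m\ge8,\qquad |H_t|_{ij}\ge8,\qquad (Q_t)_{ij}\le\tfrac14|H_t|_{ij}\qquad\text{when }\dist(i,j)=m.
\end{equation}
The same holds if the response for delay $d$ is formed with a gain $K_d$, where $K_d\to K$.
\end{lemma}

The remaining three lemmas turn a large response into growth. The first one deals with cancellation.

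\begin{lemma}\label{le:flip}
If $(Q_t)_{ij}\le\frac14|H_t|_{ij}$, then for every $k\ge0$,
\[
P\Big(|v_i(k+t+d+1)|\ge\tfrac14|H_t|_{ij}|v_j(k)|\ \Big|\ \F_k\Big)\ge\frac p2 .
\]
\end{lemma}
\emph{Proof.} Change $\gamma_j(k+d)$ from $0$ to $1$, keep all other variables fixed, and let $\tilde v$ be the resulting change of $v$. It vanishes up to time $k+d$. At a later time $k_1$, (\ref{eq:v}) gives
\[
\tilde v(k_1)=-\frac{v_j(k)}\mu H_{k_1-k-d-1}e_j-\sum_{l=k+2d+1}^{k_1-1}H_{k_1-1-l}W(l)\tilde v(l-d).
\]
By iteration, $\tilde v_i(k+t+d+1)=-\mu^{-1}v_j(k)\Gamma$. Here $\Gamma-(H_t)_{ij}$ is a signed sum of the entries $(H_{t_\nu}W\cdots WH_{t_1})_{ij}$ over the indices that occur in $Q_t$. In each product, the $\nu-1$ factors $W$ are taken at distinct times later than $k+d$. Hence $\Gamma$ is independent of $\F_{k+d+1}$, and $E|\Gamma-(H_t)_{ij}|\le(Q_t)_{ij}$.

By Markov's inequality, $|\Gamma|\ge\frac12|H_t|_{ij}$ with probability at least $1/2$. On this event the two possible values of $v_i(k+t+d+1)$ differ by at least $\frac12|H_t|_{ij}|v_j(k)|$, so one of them has the required modulus. Given all the other variables, it occurs with probability at least $p$. \done

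\begin{lemma}\label{le:double}
Let $a\ge0$ and $\tau\ge1$ be integers. Let a level $y$ and a set $U$ of at least $2^{a+3}/p$ vertices be $\F_k$-measurable. Suppose that $P(|v_i(k+\tau)|\ge y\,|\,\F_k)\ge p/2$ for each $i\in U$. Then, with conditional probability at least $(1+3g^{2\tau}2^{-a})^{-1}$, at least $2^{a+1}$ vertices of $U$ satisfy $|v_i(k+\tau)|\ge y$.
\end{lemma}
\emph{Proof.} Condition on $\F_k$ and let $V$ count these vertices. Then $EV\ge2^{a+2}$. The events at two vertices more than $2\tau$ apart depend on disjoint sets of variables, so $\operatorname{Var}V\le3g^{2\tau}EV$. Cantelli's inequality gives
\[
P(V\le EV/2)\le\frac{3g^{2\tau}}{3g^{2\tau}+EV/4}\le\frac{3g^{2\tau}}{3g^{2\tau}+2^a},
\]
which proves the claim. \done

The product of these probabilities,
\[
\pi(\tau)=\prod_{a\ge0}(1+3g^{2\tau}2^{-a})^{-1},
\]
is positive and independent of $N$. On a finite graph a doubling chain must stop. The following lemma, proved in Appendix B, shows that sufficiently long chains outweigh all the decay between them.

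\begin{lemma}\label{le:renew}
Let $(A,K)$ be observable. Fix $d\ge n$, $p<1/2$, $\lambda_*>0$, $c_0,\pi_0\in(0,1]$, and integers $\tau_0\ge0$ and $\tau>d$. There is $C_*$ with the following property. Let the graph be unweighted with $\lambda_2\ge\lambda_*$ and $N\ge C_*$, and let (\ref{eq:res}) hold. Suppose that, for some integer $J\ge C_*\log\log N$, all initial values and all $k\ge0$,
\begin{equation}\label{eq:chain}
P\Big(\|v(k+\tau_0+a\tau)\|_\infty\ge c_02^a\|v(k)\|_\infty\text{ for }a=1,\ldots,J\ \Big|\ \F_k\Big)\ge\pi_0 .
\end{equation}
Then the system diverges. Moreover, $\sup_kE\Delta(k)^r=\infty$ for every $r>0$ whenever $u(0)\ne0$.
\end{lemma}

\section{Almost Sure Consensusability}

We begin with a sufficient condition that does not involve the network size.

\begin{theorem}\label{th:suff}
Let Assumption \ref{as:agent} hold, let $1\le q\le2$, and let $A-\lambda BK$ be Schur for all $\lambda\in\El_{1/q}(\lambda_0,\ell)$. There is $c>0$ such that the following holds for every $d$ and every weighted graph with at most $g+1$ neighbors per vertex and $\lambda_2,\ldots,\lambda_N\in[\lambda_0-2\ell,\lambda_0+2\ell]$.
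\begin{enumerate}
\item If $p\le c\|A^dB\|^{-q}$, then $E\Delta(k)^q\to0$ exponentially and the system reaches almost sure consensus.
\item If the dropouts are identical, then $p\le c\|A^dB\|^{-1}$ suffices for almost sure consensus.
\end{enumerate}
\end{theorem}
\emph{Proof.} 1) Martingale differences $X_l$ satisfy $E|\sum X_l|^q\le2\sum E|X_l|^q$ for $1\le q\le2$ \cite{bahr}. In the $i$th row of (\ref{eq:v}), the terms $(H_{k-1-l})_{ij}w_j(l)v_j(l-d)$ are martingale differences when ordered first by $l$ and then by $j$. Apply the inequality and sum over $i$. For $y_k=E\|v(k)\|_q^q$ this gives
\begin{equation}\label{eq:rec}
y_k\le2\|v^0(k)\|_q^q+\sum_{t=0}^{k-1}\varepsilon_ty_{k-1-t-d},\qquad\varepsilon_t=8p\max_j\|H_te_j\|_q^q .
\end{equation}
The first term decays exponentially because $A-\lambda_iBK$ is Schur for $i\ge2$. By Lemma \ref{le:lq}, $\varepsilon_t$ decays exponentially, and $\sum\varepsilon_t\le1/2$ if $c$ is small. Choose $\beta_1<1$ so close to $1$ that the first term is $O(\beta_1^k)$ and $\sum\varepsilon_t\beta_1^{-t-d-1}\le3/4$. Induction gives $y_k=O(\beta_1^k)$.

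By (\ref{eq:xi}), the vector $(L\otimes I)\xi(k)$ obeys a recursion that is Schur on the range of $L\otimes I$ and has a forcing term of size $O(\|v(k-d)\|)$. Its $q$th moment thus decays exponentially. Since $A$ is invertible, (\ref{eq:prot}) shows that $E\Delta(k)^q$ does too. Hence $\sum_k\Delta(k)^q<\infty$ almost surely.

2) Now $W(l)=w_1(l)I$. The triangle inequality in (\ref{eq:v}) gives a recursion of the form (\ref{eq:rec}) for $y_k=E\|v(k)\|$, with
\[
\varepsilon_t=2p\max_{i\ge2}|h_t(\lambda_i)|\le Cp\beta^t\|A^dB\|
\]
for some $\beta<1$. The rest of the argument is unchanged. \done

\begin{remark}
The set of complex $\lambda$ for which $A-\lambda BK$ is Schur, often called the consensus region \cite{liduan}, is open. If it contains the interval $[\lambda_0-2\ell,\lambda_0+2\ell]$, then Theorem \ref{th:suff} applies with some $q<2$.
\end{remark}

Next comes a necessary condition. Its hypothesis on the gain is the condition for consensus without dropouts.

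\begin{theorem}\label{th:nec}
Let Assumption \ref{as:agent} hold, and fix $K$ and $g$. There are $\alpha_0>0$ and $d_0$ such that, for all $d\ge d_0$ and $\rho^{-\alpha_0d}\le p<1/2$, there is $N_0$ with the following property. The system diverges on every unweighted graph of maximum degree at most $g+1$ for which $N\ge N_0$, (\ref{eq:res}) holds, and $A-\lambda_iBK$ is Schur for $i=2,\ldots,N$.
\end{theorem}
\emph{Proof.} We may assume that such a graph exists, so $(A,K)$ is observable. Since $\rho>1$, there is $\lambda_*>0$ such that $A-\lambda BK$ is not Schur for $0\le\lambda<\lambda_*$. All the graphs in question therefore have $\lambda_2\ge\lambda_*$. Let $\eta$ and $C_1$ be as in Lemmas \ref{le:gap} and \ref{le:cone}.

Choose $0<\epsilon\le1/n$ with $C_1^\epsilon<\rho$, and then $\alpha_0>0$ with $\rho^{\alpha_0}<(1+\eta)^\epsilon$. Put $m=\lfloor\epsilon d\rfloor$. For large $d$, Lemma \ref{le:cone} and (\ref{eq:AdB}) provide $t\le d$ such that $|H_t|_{ij}\ge8$ whenever $\dist(i,j)=m$. We also have $Q_t=0$ and $p\eta(1+\eta)^{m-1}\ge8$. Put $\tau=t+d+1$ and $J=\lfloor\log_2(N/(6g^m))\rfloor$.

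Fix $k$. Suppose that $a<J$ and that we have an $\F_{k+a\tau}$-measurable set $S_a$ of $2^a$ vertices on which $|v_j(k+a\tau)|\ge2^a\|v(k)\|_\infty$. Such a set exists for $a=0$. Let $U$ be the set of vertices at distance exactly $m$ from $S_a$. By Lemma \ref{le:gap}, $|U|\ge2^{a+3}/p$. By Lemma \ref{le:flip}, each vertex of $U$ reaches the level $2^{a+1}\|v(k)\|_\infty$ after $\tau$ more steps with conditional probability at least $p/2$. Lemma \ref{le:double} then bounds from below the probability that $S_{a+1}$ can be chosen in $U$.

Multiplying these bounds gives (\ref{eq:chain}) with $\tau_0=0$, $c_0=1$ and $\pi_0=\pi(\tau)$. Since $J/\log\log N\to\infty$, Lemma \ref{le:renew} applies. \done

Under Assumption \ref{as:graph} the two bounds can be made to meet. Call $K$ \emph{admissible} if $A-\lambda BK$ is Schur on the limiting spectral interval $\El_{1/2}=[g+1-2\sqrt g,\,g+1+2\sqrt g]$. For an admissible gain define
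\[
q_K=\inf\{q\in[1,2]:A-\lambda BK\text{ is Schur for all }\lambda\in\El_{1/q}\}.
\]
We have $q_K<2$ because the consensus region is open. We have $q_K>1$ because $0\in\El_1$ and $\rho>1$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:graph} and \ref{as:agent} hold, and let $K$ be admissible.
\begin{enumerate}
\item If $\alpha>q_K$, there are $d_0$ and $N_0$ such that the system reaches almost sure consensus whenever $d\ge d_0$, $N\ge N_0$ and $p\le\rho^{-\alpha d}$.
\item If $0<\alpha<q_K$, there is $d_0$ such that, for all $d\ge d_0$ and $\rho^{-\alpha d}\le p<1/2$, the system diverges for all sufficiently large $N$ that satisfy (\ref{eq:res}).
\end{enumerate}
\end{theorem}
\emph{Proof.} 1) Choose $q\in(q_K,2]$ with $q<\alpha$. The consensus region contains $\El_{1/q}$, and hence contains $\El_{1/q}(g+1,\ell)$ for some $\ell>\sqrt g$. For large $N$, the nonzero eigenvalues of $L$ lie in $[g+1-2\ell,g+1+2\ell]$. Apply Theorem \ref{th:suff} and (\ref{eq:AdB}).

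2) We may assume that $\alpha>1$. Since $\psi(1/2)<0=\psi(1/q_K)$, convexity gives $\psi(1/\alpha)>0$. Take $d\ge n$ so large that Lemma \ref{le:tree} provides $t$ and $m$, and put $\tau=t+d+1$.

In each product defining $Q_t$, the degrees of the factors add up to at most $t+1$. Thus $(H_t)_{ij}$ and $(Q_t)_{ij}$ involve only walks in the ball of radius $t+1$ about $j$. Call $j$ \emph{good} if this ball is a tree. Then (\ref{eq:tree}) holds on the finite graph for every good $j$.

Fix $k$ and let $j_0$ maximize $|v_j(k)|$. The ball of radius $R_N$ about $j_0$ has at most one cycle, and $j_0$ has at least three edges. One of these edges is therefore a bridge of the ball with no cycle on its far side. That side is a complete $g$-ary tree $\mathcal T$, whose vertices have depths $1,\ldots,R_N$ measured from $j_0$. Those with depth between $t+1$ and $R_N-t-1$ are good.

We first move the large input to a good vertex. Let $t_*<n$ be given by Lemma \ref{le:cone} for distance one, so that $Q_{t_*}=0$. Apply Lemma \ref{le:flip} to each of the $t+1$ edges of a path from $j_0$ to a vertex $j_1\in\mathcal T$ of depth $t+1$. With conditional probability at least $(p/2)^{t+1}$,
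\[
|v_{j_1}(k+\tau_0)|\ge c_0\|v(k)\|_\infty,
\]
where $\tau_0=(t+1)(t_*+d+1)$ and $c_0=\min\{1,\|A^dB\|/(4C_1)\}^{t+1}$.

On this event put $S_0=\{j_1\}$, and let $J=\lfloor(R_N-2t-2)/m\rfloor$. Suppose that $a<J$ and that $S_a$ consists of $2^a$ vertices of $\mathcal T$ of depth $t+1+am$ on which
\[
|v_j(k+\tau_0+a\tau)|\ge c_02^a\|v(k)\|_\infty .
\]
These vertices are good. Their descendants $m$ levels lower form a set $U$ of $2^ag^m\ge2^{a+3}/p$ vertices. By (\ref{eq:tree}) and Lemma \ref{le:flip}, each vertex of $U$ reaches twice this level after $\tau$ more steps with conditional probability at least $p/2$. Lemma \ref{le:double} bounds from below the probability that $S_{a+1}$ can be chosen in $U$.

Hence (\ref{eq:chain}) holds with $\pi_0=(p/2)^{t+1}\pi(\tau)$. None of $\pi_0,c_0,\tau_0,\tau$ depends on $N$. By Assumption \ref{as:graph}, $\lambda_2$ stays away from zero and $J/\log\log N\to\infty$. Lemma \ref{le:renew} completes the proof. \done

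We now optimize the gain. Let $M=|\det A|$, which is the product of the moduli of the unstable eigenvalues.

\begin{theorem}\label{th:gain}
Let Assumptions \ref{as:graph} and \ref{as:agent} hold. An admissible gain exists if and only if $2\sqrt gM<g+1$. In that case the infimum of $q_K$ over admissible gains is the unique solution $q_\circ\in(1,2)$ of
\begin{equation}\label{eq:q}
M\big(g^{1/q}+g^{1-1/q}\big)=g+1 .
\end{equation}
If moreover $A$ has no eigenvalue on the unit circle and $0<\alpha<q_\circ$, then one $d_0$ serves all admissible gains in part 2) of Theorem \ref{th:main}. In this case, tuning an admissible gain to $d$ and $p$ does not improve the exponent.
\end{theorem}
\emph{Proof.} For $1/2\le s\le1$ put $\delta_s=(g^s+g^{1-s})/(g+1)$. This increases strictly from $2\sqrt g/(g+1)$ to $1$. The points $\lambda_\pm=(g+1)(1\pm\delta_s)\ge0$ belong to $\El_s$. The function $D(\lambda)=\det(A-\lambda BK)$ is affine, so
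\[
\lambda_+D(\lambda_-)-\lambda_-D(\lambda_+)=(\lambda_+-\lambda_-)\det A .
\]
Thus $\max_\pm|D(\lambda_\pm)|\ge M\delta_s$, and for every $K$,
\begin{equation}\label{eq:det}
\psi(s)\ge n^{-1}\log(M\delta_s).
\end{equation}

Conversely, let $M\delta_s<1$. For a controllable single-input pair there is then $P>0$ with
\[
P>A'PA-(1-\delta_s^2)A'PB(B'PB)^{-1}B'PA;
\]
see \cite[Lemma 5.4]{schenato} and \cite{you}. As in \cite{you}, take $K=(g+1)^{-1}(B'PB)^{-1}B'PA$. Every $\lambda\in\El_s$ satisfies $|1-\lambda/(g+1)|\le\delta_s$, and hence
\[
(A-\lambda BK)^*P(A-\lambda BK)=A'PA-\Big(1-\Big|1-\frac\lambda{g+1}\Big|^2\Big)A'PB(B'PB)^{-1}B'PA<P .
\]
So some gain makes $A-\lambda BK$ Schur on $\El_s$ if and only if $M\delta_s<1$. This proves the first two claims.

For the last claim we may take $1<\alpha<q_\circ$. The proof of part 2) of Theorem \ref{th:main} restricts $d$ only through $d\ge n$ and the existence of $t,m$ satisfying (\ref{eq:tree}). Suppose that, for infinitely many $d$, no such $t,m$ exist for some admissible $K_d$ and some $p$ in the stated range.

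Admissible gains form a bounded set. Indeed, the characteristic polynomial of the Schur matrix $A-(g+1)BK$ has bounded coefficients, and by controllability these are an invertible affine function of $K$. Along a subsequence, $K_d\to K$ with $\psi(1/2)\le0$. All eigenvalues of $A$ lie outside the closed unit disk, so $(A,K)$ is observable. By (\ref{eq:det}), $\psi(1/\alpha)>0$. This contradicts the last statement of Lemma \ref{le:tree}. \done

\begin{remark}
The inequality $2\sqrt gM<g+1$ is the lossless condition of \cite{you} for the limiting eigenratio. As it becomes tight, $q_\circ$ tends to $2$. As $M\to1$, $q_\circ$ tends to $1$. For the scalar agent $A=1.2$ on $6$-regular graphs, (\ref{eq:q}) gives $q_\circ\approx1.25$. Note that $q_K$ is defined through the complex consensus region, although the Laplacian spectrum is real.
\end{remark}

The same arguments cover the moments up to the second.

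\begin{corollary}\label{co:mom}
Let $0<r\le2$. Theorem \ref{th:main} remains true if $q_K$ is replaced by $\max\{r,q_K\}$, the conclusion of 1) by $E\Delta(k)^r\to0$, and the conclusion of 2) by $\sup_kE\Delta(k)^r=\infty$ whenever $u(0)\ne0$.
\end{corollary}
\emph{Proof.} If $\alpha>\max\{r,q_K\}$, we can choose $q\ge r$ in the proof of 1). If $\alpha<q_K$, the claim is part of Lemma \ref{le:renew}. It remains to treat $\alpha<r$. Let $d\ge n$, take $t_*$ as above, and put $\tau=t_*+d+1$. Applying Lemmas \ref{le:cone} and \ref{le:flip} along a walk of $a$ edges gives
\[
E\|v(a\tau)\|_\infty^r\ge\Big[\frac p2\Big(\frac{\|A^dB\|}{4C_1}\Big)^r\Big]^a\|v(0)\|_\infty^r .
\]
By (\ref{eq:AdB}), the bracket exceeds $1$ for large $d$. Now use (\ref{eq:obs}). \done

\begin{corollary}\label{co:id}
Under the hypotheses of Theorem \ref{th:main}, let $1<\alpha<q_K$ and $p=\rho^{-\alpha d}$. For every large $d$ and all sufficiently large $N$ satisfying (\ref{eq:res}), the system reaches almost sure consensus with identical dropouts and diverges with independent dropouts.
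\end{corollary}
\emph{Proof.} Combine (\ref{eq:AdB}), part 2) of Theorem \ref{th:suff} and part 2) of Theorem \ref{th:main}. \done

\section{Conclusions}

For unstable single-input agents with independent dropouts, we determined the exponent of the critical dropout rate of the predictor-like protocol on the graphs of Assumption \ref{as:graph}, subject to $p<1/2$ and (\ref{eq:res}). The almost sure exponent $q_K$ is smaller than the mean-square exponent $2$. It is larger than the exponent $1$ that suffices for identical dropouts, so the identical-channel model can be exponentially optimistic about sample paths. The results are asymptotic and concern this protocol only. The subexponential factor, the network size at which divergence sets in, and the sharp exponent for irregular graphs or several inputs remain open.

\appendices

\section{Proof of Lemma \ref{le:tree}}

Here $L$ is the Laplacian of the infinite $(g+1)$-regular tree. Its $\ell^2$ spectrum is $\El_{1/2}$ \cite{kesten}. For a polynomial $f$, the entry $f(L)_{ij}$ depends only on $m=\dist(i,j)$. Denote it by $\hat f(m)$, and put
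\[
\|f\|_{(s)}=\sum_m|\hat f(m)|g^{sm},\qquad s\ge1/2 .
\]

\begin{lemma}\label{le:norm}
Let $f,f^{(1)},\ldots,f^{(\nu)}$ be polynomials of degree less than $D$, and let $\dist(i,j)=m$. Then
\begin{gather}
D^{-1}\max_{\El_s}|f|\le\|f\|_{(s)}\le2D^2\max_{\El_s}|f|,\label{eq:norm}\\
\big(|f^{(\nu)}(L)|\cdots|f^{(1)}(L)|\big)_{ij}\le D^\nu g^{-sm}\prod_{l=1}^\nu\|f^{(l)}\|_{(s)} .\label{eq:conv}
\end{gather}
\end{lemma}
\emph{Proof.} The sphere of radius $m$ about $j$ has at least $g^m$ vertices. In (\ref{eq:cheb}), only the terms of index $l\ge m$ contribute to $f(L)e_j$ on this sphere, and each has $\ell^2$ norm at most $|f_l|$. Therefore
\[
g^{m/2}|\hat f(m)|\le\sum_{l\ge m}|f_l|\le2Dg^{-(s-1/2)m}\max_{\El_s}|f| .
\]
This gives the upper bound in (\ref{eq:norm}).

Assign integer heights so that every vertex has one neighbor one unit higher and $g$ neighbors one unit lower. The function $\varphi_\zeta=\zeta^{\rm height}$ satisfies $L\varphi_\zeta=(g+1-\zeta-g/\zeta)\varphi_\zeta$. These eigenvalues fill $\El_s$ as $\zeta$ ranges over $\sqrt g\le|\zeta|\le g^s$. A vertex at distance $m$ from $i$ is reached by $m-l$ steps up followed by $l$ steps down, and there are at most $g^l$ such vertices for each $l$. For these $\zeta$,
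\[
\sum_{j:\,\dist(i,j)=m}\Big|\frac{\varphi_\zeta(j)}{\varphi_\zeta(i)}\Big|\le\sum_{l=0}^mg^l|\zeta|^{m-2l}\le(m+1)g^{sm}.
\]
Hence $|f(L)|\,|\varphi_\zeta|\le D\|f\|_{(s)}|\varphi_\zeta|$ entrywise, which gives the lower bound in (\ref{eq:norm}).

Apply the last inequality $\nu$ times with $\zeta=g^s$. In row $i$, keep only the vertex $j$ that is $m$ steps above $i$. This gives (\ref{eq:conv}), whose left side depends only on $m$. \done

From now on $h_t$ is formed with $K_d\to K$ and $\psi$ is formed with $K$. This includes the case $K_d=K$.

\begin{lemma}\label{le:rate}
Let $(A,K)$ be observable, and put $Z_t(s)=\sum_{l=0}^{n-1}\|h_{t+l}\|_{(s)}$. For fixed $s\ge1/2$ and $C_0>0$, the value $\psi(s)$ is finite and
\begin{equation}\label{eq:rate}
Z_t(s)=\rho^de^{t\psi(s)+o(d)}\qquad\text{uniformly for }0\le t\le C_0d .
\end{equation}
\end{lemma}
\emph{Proof.} Put $y(z)=K\adj(zI-A)$. Then
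\[
\det(zI-A+\lambda BK)=\det(zI-A)+\lambda y(z)B .
\]
The polynomials $\det(zI-A)$ and $y(z)B$ are coprime, since $(A,B,K)$ is minimal. The matrices $A-\lambda BK$ for different $\lambda$ therefore have no common eigenvalue. At most one of them is nilpotent, so $\psi(s)$ is finite.

Let $\epsilon>0$. For large $d$ we have $\|(A-\lambda BK_d)^t\|\le Ce^{t(\psi(s)+\epsilon)}$ on $\El_s$. With (\ref{eq:AdB}) and (\ref{eq:norm}), this gives the upper bound in (\ref{eq:rate}).

For the lower bound, choose distinct nonzero points $\lambda^{(1)},\ldots,\lambda^{(n)}\in\El_s$ such that $A-\lambda^{(j)}BK$ has an eigenvalue $z_j$ with $|z_j|>e^{\psi(s)-\epsilon}$. The $z_j$ are distinct, and $y(z_j)(A-\lambda^{(j)}BK)=z_jy(z_j)$. The rows $y(z_j)$ are linearly independent. Indeed, if they all annihilate a vector $x$, then the polynomial $y(z)x$, of degree less than $n$, vanishes identically, and observability gives $x=0$.

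For $K_d$ there are eigenvalues tending to the $z_j$, and the corresponding rows tend to the $y(z_j)$. Hence, for large $d$ and all $t$,
\[
\max_j\|(A-\lambda^{(j)}BK_d)^tA^dB\|\ge c\,e^{t(\psi(s)-\epsilon)}\|A^dB\| .
\]
Each pair $(A-\lambda^{(j)}BK,K)$ is observable, so $\sum_{l<n}|K_d(A-\lambda^{(j)}BK_d)^lx|\ge c\|x\|$ for all $x\in\mathbb C^n$ and large $d$. It follows that
\[
\sum_{l<n}\max_{\El_s}|h_{t+l}|\ge c\,e^{t(\psi(s)-\epsilon)}\|A^dB\| .
\]
Use (\ref{eq:AdB}) and (\ref{eq:norm}), and let $\epsilon\to0$. \done

\emph{Proof of Lemma \ref{le:tree}.} The function $\psi$ is continuous because the spectral radius is continuous. Each $\log Z_d(s)$ is convex in $s$, so $\psi$ is convex by (\ref{eq:rate}). Also $\psi(1)\ge\log\rho$, since $0\in\El_1$. Because $\psi(1/2)\le0$, the function $\psi$ is strictly increasing wherever it is positive.

We choose a point $s$ at which $\psi$ is positive and differentiable. Write $\sigma>0$ for the derivative there and put $\kappa=s-\psi(s)/\sigma$. Convexity gives $\kappa\ge1/2$. There are two cases.
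\begin{itemize}
\item If $\rho^{-\alpha d}\le p\le\rho^{-d}$, take $s$ slightly below $1/\alpha$. Then $\psi(s)>0$ and $\alpha\kappa<1$.
\item If $\rho^{-d}<p\le1/2$, take $s$ slightly above $1$. Then $\psi(s)>\log\rho$. Since the slopes of $\psi$ are bounded near $1$, we also have $\kappa<1$.
\end{itemize}
In each case there is $\epsilon>0$, independent of $d$ and $p$, such that
\begin{equation}\label{eq:eps}
p\rho^de^{-d\psi(s)}\le e^{-\epsilon d},\qquad \rho^d(pe^{-\epsilon d})^\kappa\ge e^{\epsilon d}.
\end{equation}
Put $t_0=\lceil\sigma^{-1}\log(e^{\epsilon d}/p)\rceil$, so that $cd\le t_0\le Cd$. All the error terms below are uniform in $p$.

Given $\epsilon_1>0$, choose $\theta>0$ so small that $\psi(s\pm\theta)\le\psi(s)\pm\theta\sigma+\theta\epsilon_1/2$. The sum $Z_{t_0}(s)$ has $O(d)$ terms $|\hat h_t(m)|g^{sm}$. By (\ref{eq:rate}), those with $|m\log g-\sigma t_0|>\epsilon_1t_0$ add up to at most
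\[
e^{-\theta(\sigma+\epsilon_1)t_0}Z_{t_0}(s+\theta)+e^{\theta(\sigma-\epsilon_1)t_0}Z_{t_0}(s-\theta)\le Z_{t_0}(s)e^{-\theta\epsilon_1t_0/2+o(d)} .
\]
For large $d$, the largest term is therefore not among them. Since $\epsilon_1$ is arbitrary, its indices $t\in[t_0,t_0+n)$ and $m$ satisfy
\begin{equation}\label{eq:peak}
g^m=p^{-1}e^{\epsilon d+o(d)},\qquad |\hat h_t(m)|=g^{-sm}\rho^de^{t\psi(s)+o(d)}=\rho^d(pe^{-\epsilon d})^\kappa e^{o(d)} .
\end{equation}
With (\ref{eq:eps}), this gives the first two inequalities of (\ref{eq:tree}). They imply $1\le m\le t+1$.

Finally, $Q_t$ has polynomially many terms in $d$, and $\nu$ is bounded because $t=O(d)$. By (\ref{eq:conv}), (\ref{eq:rate}) and (\ref{eq:peak}), a term with $\nu\ge2$ factors contributes to $(Q_t)_{ij}$ at most
\[
p^{\nu-1}g^{-sm}\rho^{\nu d}e^{(t-(\nu-1)d)\psi(s)+o(d)}=|\hat h_t(m)|\big(p\rho^de^{-d\psi(s)}\big)^{\nu-1}e^{o(d)} .
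\]
By (\ref{eq:eps}), $(Q_t)_{ij}\le|\hat h_t(m)|e^{-\epsilon d+o(d)}$. This gives the third inequality. \done

\section{Proof of Lemma \ref{le:renew}}

Constants in this appendix may depend on $A,B,K,g$ and the quantities fixed in the lemma, but not on the graph. Let $N_1(k)=\sum_i\gamma_i(k)$ and
\[
b(k)=\max\Big\{0,\ \log\frac{(1/2-p)N}{|N_1(k)-Np|}\Big\}.
\]
These variables are independent and identically distributed. By (\ref{eq:res}), $b(k)\le N+\log N$. If $b(k)>0$ then $N_1(k)<N/2$, which by Hoeffding's inequality has probability at most $e^{-2(1/2-p)^2N}$. For large $N$, therefore,
\begin{equation}\label{eq:b}
Eb(k)\le\frac1{4\tau},\qquad P\big(b(k)=\cdots=b(k+d)=0\big)\ge\frac12 .
\end{equation}
We first show that the inputs cannot collapse quickly.

\begin{lemma}\label{le:back}
In the setting of Lemma \ref{le:renew}, there is $C$ such that, with $c_N=C+\log\log N>0$,
\[
\|v(k)\|_\infty\le e^{c_N+b(k+d)}\max_{k<l\le k+d+n}\|v(l)\|_\infty\qquad\text{for all }k\ge0 .
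\]
\end{lemma}
\emph{Proof.} Let $z$ be the forward shift, $y(z)=K\adj(zI-A)$ and $f(l)=W(l)v(l-d)$. Applying $y(z)$ and then $L$ to (\ref{eq:xi}) gives, at all nonnegative times,
\[
\det(zI-A)\,v+y(z)B\,Lv+y(z)A^dB\,Lf=0 .
\]
The polynomial $y(z)A^dB$ is nonzero by observability. Let $l_0<n$ be the lowest degree occurring in it, and evaluate the identity at time $k+d-l_0$. One term is a nonzero multiple of $Lf(k+d)$. Since $d\ge n$, every other term involves only inputs $v(l)$ with $k<l\le k+d+n$. As $|w_i|\le1$, the vector $f=W(k+d)v(k)$ satisfies
\begin{equation}\label{eq:Lf}
\|Lf\|_\infty\le C\max_{k<l\le k+d+n}\|v(l)\|_\infty .
\end{equation}

The vector $v(k)$ lies in the range of $L$, so $\sum_if_i/w_i=0$, where $w_i=w_i(k+d)$. Moreover $|1/w_i|\le1/p$ and $\sum_i1/w_i=(N_1-Np)/p$, where $N_1=N_1(k+d)$. The average $\bar f$ of $f$ therefore satisfies $|\bar f|\,|N_1-Np|\le N\|f-\bar f\mathbf 1\|_\infty$. Consequently
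\[
\|v(k)\|_\infty\le\frac{\|f\|_\infty}p\le\frac{2N}{p|N_1-Np|}\|f-\bar f\mathbf 1\|_\infty .
\]
Combine this with part 2) of Lemma \ref{le:gap} and (\ref{eq:Lf}). \done

\emph{Proof of Lemma \ref{le:renew}.} Let $u(0)\ne0$. For $k\ge d+n-1$ define
\[
X(k)=\max_{k-d-n<l\le k}\|v(l)\|_\infty,\qquad Y(k)=\log X(k)+\sum_{l=0}^{k-n}b(l).
\]
Then $Y(k)$ is $\F_k$-measurable and $Y(d+n-1)$ is finite. Lemma \ref{le:back}, applied to the oldest input in $X(k)$, gives
\begin{equation}\label{eq:Y}
Y(k+1)\ge Y(k)-c_N .
\end{equation}

We divide time into consecutive trials, the first of which starts at $d+n-1$. In a trial starting at $k$, let $k_1$ be the first time in $(k,k+d+n]$ with
\begin{equation}\label{eq:seed}
\log\|v(k_1)\|_\infty+\sum_{l<k}b(l)\ge Y(k)-(d+n)c_N .
\end{equation}
This is a stopping time. If $b(k)=\cdots=b(k+d)=0$, it exists by $d+n$ applications of (\ref{eq:Y}). By (\ref{eq:b}), it therefore exists with conditional probability at least $1/2$.

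If $k_1$ does not exist, set $\omega=0$ and end the trial at $k+d+n$. Otherwise, let $\omega\in\{0,\ldots,J\}$ be the largest integer such that the inequalities in (\ref{eq:chain}), started at $k_1$, hold for $a=1,\ldots,\omega$. End the trial at the stopping time $k_1+\tau_0+(\omega+1)\tau$. By (\ref{eq:chain}), $E[\omega|\F_k]\ge\pi_0J/2$.

Put $T=d+n+\tau_0+\tau$. The trial lasts at most $T+\omega\tau$ steps. During it, $Y$ increases by at least
\[
\omega\log2-Tc_N+\log c_0 .
\]
For $\omega=0$ this follows from (\ref{eq:Y}). For $\omega\ge1$, the time $k_2=k_1+\tau_0+\omega\tau$ exceeds $k+n$. Then (\ref{eq:seed}) gives $Y(k_2)\ge Y(k)-(d+n)c_N+\log(c_02^\omega)$, and (\ref{eq:Y}) covers the last $\tau$ steps.

By the strong law for bounded martingale differences, the lower limit of the average of $\omega$ over the trials is almost surely at least $\bar\omega=\pi_0J/2$. For fixed $N$ the trials have bounded length, and (\ref{eq:Y}) controls $Y$ inside them. If $C_*$ is large enough, then $J\ge C_*\log\log N$ and $\log2>1/2$ yield
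\[
\liminf_{k\to\infty}\frac{Y(k)}k\ge\inf_{x\ge\bar\omega}\frac{x\log2-Tc_N+\log c_0}{T+x\tau}\ge\frac1{2\tau}.
\]
By (\ref{eq:b}) and the strong law for $b$, we obtain $\liminf_kk^{-1}\log X(k)\ge1/(4\tau)$ almost surely.

In particular $\|v(k)\|_\infty\ge e^{k/(5\tau)}$ for infinitely many $k$. By the conditional Borel--Cantelli lemma, the event in (\ref{eq:obs}) occurs for infinitely many of these $k$. Hence the system diverges. Finally, Fatou's lemma gives $EX(k)^r\to\infty$. Thus $\sup_kE\|v(k)\|_\infty^r=\infty$, and (\ref{eq:obs}) gives $\sup_kE\Delta(k)^r=\infty$. \done

\end{document}
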